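# Does Discovery Require Chaos? Stable Discovery Needs Positive Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Models learned from one trajectory have been observed to generalize away from the data once the system becomes chaotic. Uniqueness cannot explain this threshold, since a simple spiral already determines an analytic law. We show that *stability* explains it for strongly dissipative analytic maps. In every dimension, if one trajectory determines such a map with Hölder exponent $\theta$, then its topological entropy is at least $\exp(-C/\theta^3)$. For planar embeddings, and for three-dimensional flows with such return maps, *stable discovery is possible if and only if the entropy is positive*. We assume neither genericity, hyperbolicity nor unimodality. The decisive case is the boundary of chaos, whose fractal attractors we prove to be pluripolar. The proof rests on new a priori bounds for period doubling with an uncontrolled number of critical points.

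## 1 Introduction

A learned law of motion is useful when it predicts what happens at states that were never observed. One trajectory of a dissipative system visits a negligible part of state space. Any such prediction is therefore an extrapolation, and its reliability depends on the dynamics that produced the data.

Shumaylov et al. [1] proposed that the relevant property is chaos. They proved that an attractor of sufficiently large dimension determines an analytic vector field. They also found experimentally that out-of-domain generalization appears at the onset of chaos. For analytic models, however, their theorems make chaos sufficient and leave its necessity unproved. Their example of a linear spiral shows that chaos is not necessary for uniqueness, and later experiments show that it is not necessary for a fixed finite library of models [2].

This article proves that chaos is necessary once the model class is infinite dimensional and the data are inexact. We ask that a fitting error $\delta$ along the trajectory force an error $O(\delta^\theta)$ on the whole domain. For strongly dissipative analytic maps, this cannot happen at zero entropy, and the exponent $\theta$ tends to zero with the entropy. In the plane, the threshold for stable discovery is exactly the onset of chaos.

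### 1.1 Historical Context

Analytic continuation is a standard example of a problem whose solution is unique but unstable. Potential theory identifies the sets from which a bounded analytic function can be continued with Hölder stability: they are the non-pluripolar sets [3]. Hausdorff dimension does not decide this property, since non-pluripolar sets can have arbitrarily small dimension.

The other part of the story is the period-doubling route to chaos found by Feigenbaum and by Coullet and Tresser. At the end of the cascade the entropy is still zero, but the attractor is already a Cantor set. For Hénon maps, de Carvalho, Lyubich and Martens showed that this set lies on no smooth curve [4]. It could therefore plausibly support stable discovery without chaos. We show that it does not.

## 2 Minimal Mathematical Background

For $S\subset\mathbb C^k$, let $S_r$ be its open complex $r$-neighborhood and $\|\cdot\|_S$ the supremum norm on $S$. A holomorphic map is *real* if it sends real points to real points. Fix a compact convex set $X\subset\mathbb R^d$ with nonempty interior, $d\ge2$, and constants $\rho,M>0$.

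**Definition (Strong dissipation).** The class $\mathcal F_b$ consists of the real holomorphic maps $f:X_\rho\to\mathbb C^d$ with
$$\|f\|_{X_\rho}\le M,\qquad \operatorname{dist}\big(f(X),\mathbb R^d\setminus X\big)\ge\rho,\qquad \|\wedge^2Df\|_X\le b .$$

Thus $X$ is a trapping region and $f$ multiplies areas by at most $b$. For $d=2$, the last condition is $|\det Df|\le b$. We write $\gamma(x)=\{f^m(x):m\ge0\}$ for a trajectory and $h(f)$ for the topological entropy of $f$ on $X$. By *chaos* we mean $h(f)>0$.

**Definition (Pluripolar set).** A set in $\mathbb C^d$ is *pluripolar* if some plurisubharmonic function $u\not\equiv-\infty$ equals $-\infty$ on it.

This property is local and is preserved by countable unions [3].

## 3 Stable Discoverability

**Definition (Stability exponent).** For $K\subset X$, let $\theta(K)$ be the supremum of the $\theta\in[0,1]$ for which there is a constant $C$ such that
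$$\|\phi\|_X\le C\|\phi\|_K^{\theta}\qquad\text{for all holomorphic }\phi\text{ with }\|\phi\|_{X_\rho}\le1. \tag{3.1}$$
A system is *stably discoverable* if it has a trajectory $\gamma$ with $\theta(\gamma)>0$.

Apply (3.1) to the difference between a bounded candidate model and the true law. It says that a model which fits every observed step within $\delta$ is correct within $O(\delta^\theta)$ throughout $X$. Conversely, $f$ and $f+\phi$ cannot be distinguished by observing their values on $\gamma$ with error $\|\phi\|_\gamma$. So no algorithm has a better worst-case exponent over the model class. Restricting $\phi$ to be real, or allowing it to be vector valued, does not change $\theta$.

We use the Bernstein–Walsh inequality: there is $C_X=C_X(X,\rho)$ such that
$$\|P\|_X\ge e^{-C_X\deg P}\|P\|_{X_\rho}\qquad\text{for every polynomial }P. \tag{3.2}$$
The following criterion is classical.

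**Lemma 3.1.** *We have $\theta(K)>0$ if and only if $\overline K$ is not pluripolar.*

*Proof.* We use the extremal functions of [3, Chapters 4 and 5]. If $\overline K$ is not pluripolar, its regularized relative extremal function in $X_\rho$ has a negative maximum $-\theta$ on $X$. The two-constants theorem gives (3.1).

If $\overline K$ is pluripolar, its Siciak extremal function is unbounded on $X_\rho$. For every $T$ there is then a polynomial with $\|P\|_{X_\rho}=1$ and $\|P\|_K\le e^{-T\deg P}<1$. Its powers and (3.2) give $\theta(K)\le C_X/T$. ∎

In particular, an asymptotically periodic trajectory of a map has $\theta=0$. So does the spiral of [1], although it is a set of uniqueness.

## 4 Main Results

**Theorem 4.1 (Discovery requires chaos).** *There are $b_0,C>0$, depending only on $X,\rho,M$, such that every trajectory $\gamma$ of every $f\in\mathcal F_{b_0}$ with $\theta(\gamma)>0$ satisfies*
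$$h(f)\ \ge\ \exp\!\big(-C/\theta(\gamma)^{3}\big).$$
*In particular, if $h(f)=0$, then every trajectory has pluripolar closure and $f$ is not stably discoverable.*

The proof occupies Appendices B–E. In the plane there is a converse, which adapts an argument of Bianchi and He [5, Theorem 5.1].

**Theorem 4.2 (Exact threshold).** *Let $d=2$, and let $f\in\mathcal F_{b_0}$ restrict to an embedding of $X$. Then $f$ is stably discoverable if and only if $h(f)>0$.*

*Proof.* Necessity is Theorem 4.1. If $h(f)>0$, Katok's theorem [6] gives a hyperbolic horseshoe $\Sigma$ with a dense trajectory. By Lemma 3.1, it suffices to show that $\Sigma$ is not pluripolar.

The local unstable manifolds of $\Sigma$ are real-analytic arcs. The stable and unstable slices of $\Sigma$ have positive Hausdorff dimension, and the unstable lamination extends locally to a $C^1$ foliation [7].

Suppose a plurisubharmonic $u$ equals $-\infty$ on $\Sigma$. Polar subsets of a complex curve have dimension zero, so $u=-\infty$ on each local unstable arc. Every straight segment near a fixed transversal meets these arcs in a set of positive dimension. Hence $u=-\infty$ on all these segments. They fill an open subset of $\mathbb R^2$, so $u\equiv-\infty$. ∎

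**Corollary 4.3.** *For $0\le a\le1.9$ and all sufficiently small $b\ne0$, the Hénon map $(x,y)\mapsto(1-ax^2+y,\,bx)$ on $X=[-1.02,1.02]\times[-0.01,0.01]$ is stably discoverable exactly when its entropy is positive.*

*Proof.* These maps belong to $\mathcal F_{|b|}$ with $\rho=0.005$ and a fixed $M$. ∎

For a flow, define $\theta$ using a convex body that contains the trajectory.

**Corollary 4.4.** *Suppose an analytic flow in $\mathbb R^3$ has an analytic cross-section whose first-return map is an embedding $f\in\mathcal F_{b_0}$. Then some trajectory through the section has $\theta>0$ if and only if $h(f)>0$.*

*Proof.* In analytic flow boxes, the closure of a trajectory is the product of an interval with the closure of a trajectory of $f$. This product is pluripolar exactly when its second factor is. Apply Lemma 3.1 and Theorem 4.2. ∎

**Idea of the proof of Theorem 4.1.** We show that, at period $q=2^n$, the tail of the trajectory lies in about $q$ tubes of width $e^{-cq}$ around analytic arcs. In the plane, making a function smaller by a factor $e^{-\ell}$ on one tube takes about $\ell^2/q$ linear conditions. The total is about $\ell^2$, as it would be for an open set, so one scale gives no conclusion.

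However, $k$ nested scales give a factor $e^{-k\ell}$ for $k\ell^2$ conditions. A polynomial of degree about $\sqrt k\,\ell$ can satisfy them all, and (3.2) then gives $\theta\lesssim k^{-1/2}$. The number of available scales is about $\log(1/h)$.

Most of the work is the construction of the tubes. A one-dimensional approximation of $f$ is accurate for only finitely many doublings and must then be replaced. Our bound on its number of critical points grows exponentially at each replacement. We obtain explicit estimates which show that the accuracy improves fast enough to compensate.

## 5 Discussion

**The onset of generalization.** The experiments of [1] suggest that generalization improves as entropy becomes positive. Theorem 4.1 gives the bound $\theta\le C(\log(1/h))^{-1/3}$ near $h=0$, for every trajectory and every algorithm. Longer observation does not help, since $\theta$ is defined using the entire trajectory, including its transient. As in [1], discoverability refers to a well-chosen trajectory. A chaotic system can also have sinks, whose trajectories have $\theta=0$.

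**Scope.** Some hypothesis on the dynamics is needed. Berger constructed area-preserving analytic diffeomorphisms of the disc with zero entropy and a dense trajectory [8], and these have $\theta=1$. The converse in Theorem 4.2 does not extend to $d\ge3$ without further assumptions, because all trajectories may approach an invariant plane.

Our constant $b_0$ is not explicit, and the results do not cover systems with several expanding directions, such as Lorenz-96. We do not know whether Theorem 4.2 holds for every $b_0<1$.

# Appendices

## A Related Works

**Identifiability.** The question studied here comes from [1]. Its stability estimates assume exponential mixing, together with either a finite-dimensional model class or a source condition. Recovery in finite dictionaries is studied in [2, 9, 10]. These results do not derive entropy from the possibility of recovery.

**Entropy and pluripolarity.** Bianchi and He [5], using a criterion of Dujardin, prove that compact pluripolar invariant sets have zero entropy for several classes of invertible maps in complex dimension two. Theorem 4.1 goes in the opposite direction. Proving pluripolarity by constructing very small polynomials is an established method; see [11]. Here the smallness must be accumulated over many scales.

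**Zero-entropy dynamics.** Crovisier, Pujals and Tresser [12] describe the topology of zero-entropy mildly dissipative disc maps. Geometric bounds are known near the unimodal renormalization fixed point [4] and for Hénon-like renormalization under regularity hypotheses [13]. We need bounds with no assumption on the critical points, and prove them directly.

Appendix C is a quantitative version of the interval arguments in [14, 15], combined with persistence of horseshoes as in [16]. Lemma D.1 adapts the classical shortest-interval and Koebe arguments [17] to complex critical points near the real axis.

## B Reductions to One Dimension

Let $I=[-1,1]$, and let $B$ be the open Euclidean unit ball of $\mathbb C^N$. The dimension $N$ will vary, and no constant depends on it. Zeros and critical points are counted with multiplicity. *Invariant* means forward invariant.

Put $\chi(t)=e^{t^2}$. We write $C(t)$ for a constant bounded by the iterate $\chi^{\circ k}(t)$, where $k$ depends only on $X,\rho,M$ and on the place in the proof. Only the fixed height of these towers will matter.

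**Lemma B.1.** *Let $R\ge2$, and let $\phi$ be holomorphic on $I_{1/R}$ with $|\phi|\le R$ and $\|\phi\|_I\ge1/R$.*

1. *Every subinterval of $I$ of length $1/R$ contains a point where $|\phi|\ge1/C(R)$.*
2. *If $\phi$ has at most $R$ zeros $c$, then $\phi=u\prod_c(z-c)$, where $|u|$, $1/|u|$ and $|u'/u|$ are at most $C(R)$ on $I_{1/(2R)}$.*

*Proof.* The first assertion follows from the two-constants theorem along a chain of $O(R)$ discs. For the second, bound $u$ by the maximum principle on a curve $\partial I_s$, with $3/(4R)<s<1/R$, that stays $1/C(R)$ away from the zeros. Since $|u|\ge1/C(R)$ somewhere on $I$, Harnack's inequality gives the lower bound. Cauchy's estimate bounds $u'$. ∎

Fix $f$ and a trajectory $\gamma$, and write $h=h(f)$.

**Definition B.2.** A *reduction with parameters* $(p,D,Q,E)$, where $2\le D\le Q$, consists of real holomorphic maps
$$g:I_{1/Q}\to\mathbb C,\qquad F:\Omega\to\mathbb C^{1+N},\qquad \alpha:\Omega\to\mathbb C^d,\qquad \Omega=I_{1/Q}\times B,$$
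with the following properties.

- **(R1)** $|g|\le Q$, $\|g\|_I\le1-1/Q$, and $g$ has at most $D$ critical points.
- **(R2)** $|F(x,y)-(g(x),0)|\le\varepsilon:=e^{-E}$.
- **(R3)** $f^j\alpha(\Omega)\subset X_{\rho/2}$ for $0\le j\le p$, and $f^p\alpha=\alpha F$ on $\Omega\cap F^{-1}\Omega$.
- **(R4)** $F$ has a real orbit $z_m=(x_m,y_m)$ in $I\times\frac12B$ with $\alpha(z_0)\in\gamma$.
- **(R5)** $F$ has entropy at most $ph$ on each real compact invariant subset of $\Omega$.

All our reductions come from one construction.

**Lemma B.3 (Lifting).** *Let $\Psi:W\to\mathbb C^{N}$ and $\pi:W\to\mathbb C$ be real holomorphic on an open set $W\subset\mathbb C^N$. Let $\Gamma$ be a real holomorphic curve defined on $\pi(W)\cup I_{1/Q}$. Suppose $|\Psi-\Gamma\pi|\le\zeta^2$, and that for $x\in I_{1/Q}$ the ball $\Gamma(x)+\zeta B$ lies in $W$ and $\pi$ is $L$-Lipschitz on it. Put*
$$\mathsf a(x,y)=\Gamma(x)+\zeta y,\qquad \mathsf b(w)=\Big(\pi w,\ \frac{\Psi w-\Gamma\pi w}{\zeta}\Big),\qquad F=\mathsf b\mathsf a,\qquad g=\pi\Gamma .$$
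*Then $|F-(g,0)|\le(L+1)\zeta$ and $\Psi\mathsf a=\mathsf aF$. The map $\mathsf b$ sends orbits of $\Psi$ to orbits of $F$. For a compact $F$-invariant set $Y$, we have $h(F|_Y)\le h(\Psi|_{\mathsf aY})$.*

*Proof.* The estimate is immediate, and the next two assertions follow from $\mathsf a\mathsf b=\Psi$. The map $\mathsf b$ semiconjugates $\Psi|_{\mathsf aY}$ onto $F|_{FY}$, which has the same entropy as $F|_Y$. ∎

We give $\mathcal F_b$ the topology of locally uniform convergence, in which it is compact.

**Lemma B.4 (First reduction).** *Let $f_0\in\mathcal F_0$. If $f_0^2$ is constant on $X$, every trajectory of every nearby $f$ converges. Otherwise, for all large $Q$ and every $E$, each trajectory of each $f$ sufficiently near $f_0$ has a reduction with parameters $(1,Q,Q,E)$.*

*Proof.* In the first case $f^2$ is a contraction. In the second, $f_0$ is nonconstant and has complex rank at most one. We first show that $f_0=\Gamma\pi$ near $X$, with $\pi$ scalar and both maps real holomorphic.

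Through $w\in X$ choose a real line on which $f_0$ is nonconstant. The image of the germ of its complexification is an irreducible curve germ. This germ is invariant under conjugation, so it has an injective real parametrization $\Gamma_w$. By the rank theorem at nearby regular points of the line, and then the identity theorem, $f_0$ maps a neighborhood of $w$ into this curve. The function $\Gamma_w^{-1}f_0$ is continuous, and holomorphic off a proper analytic set. It is therefore holomorphic, and it is real.

Consider the set of all irreducible conjugation-invariant curve germs at real points, with charts given by these parametrizations. It is a real-analytic one-manifold. It is Hausdorff because distinct irreducible germs at a point meet only at that point. The local factors define an analytic map from a convex neighborhood of $X$ into a connected part covered by finitely many charts. That part is a line or a circle. Lifting to its universal cover gives $\pi$ and $\Gamma$.

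Choose an interval slightly larger than $\pi(X)$ that $\Gamma$ maps into $\operatorname{int}X$, and normalize it to $I$. Then $g=\pi\Gamma$ is nonconstant and maps $I$ into $\pi(X)\subset\operatorname{int}I$. This gives (R1) for large $Q$. Apply Lemma B.3 with $\Psi=f$, a small neighborhood $W$ of $X$, and small $\zeta$. Take $\alpha=\mathsf a$. It sends the real points of $\Omega$ into $X$, and (R2)–(R5) follow. ∎

## C Period Doubling

The next lemma performs one doubling. It is important that its constant $c$ depends only on the real bound $A$.

**Lemma C.1.** *Let $2\le A\le R$. Let $G$ be real holomorphic on $I_{1/R}$ with $|G|\le2$ and $G(I)\subset I$, and suppose $|G'|,|G''|\le A$ on $I$. Let $\Phi$ be real holomorphic on $I_{1/R}\times B$, and within $1/C(R)$ of $(G,0)$ for a suitable $C(R)$. For each real orbit $(x_m,y_m)$ of $\Phi$ in $I\times\frac12B$, one of the following holds.*

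*(a) The orbit is asymptotically periodic.*

*(b) $\Phi$ has entropy at least $(\log2)/8$ on a real compact invariant set.*

*(c) There is a compact interval $J\subset I$ containing $x_{2m}$ for all large $m$, such that $G^2J\subset J$ and*
$$|G^2J|\ge c,\qquad \operatorname{dist}(J,GJ)\ge c,\qquad \operatorname{dist}(G^2J,I\setminus J)\ge1/C(R),\qquad c=1/C(A).$$

*Proof.* Assume that (a) and (b) fail. Set
$$L=4A^8,\qquad \kappa=\frac1{16L^3},\qquad \delta=\frac1{10L},\qquad \eta=\frac{\kappa\delta}{40L}.$$
The first two derivatives of $G,G^2,G^4$ are bounded by $L$ on $I$. By Cauchy's estimates, $\Phi^k$ is $C^1$-close to $(G^k,0)$ on $I\times\frac12\overline B$ for $k\le8$. Denote the error by $\epsilon$. We take it negligible compared with every constant below, and $\epsilon\le1/C(R)$ suffices for this.

Call an interval $T\subset I$ *trapping* for $G^k$ if $G^kT$ is at distance more than $2\epsilon$ from $I\setminus T$. If a trapping interval contains a limit point of $(x_{km+i})_m$, it contains the tail of that sequence.

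**Step 1: there are no approximate horseshoes.** Let $H=G^k$ with $k\in\{1,2,4\}$, and let $[u,w]\subset I$ have length $s\ge\eta/L^3$. We claim that
$$H(u),H(w)\le u+\kappa s\quad\Longrightarrow\quad H<w-\kappa s\ \text{ on }[u,w]. \tag{C.1}$$
The mirror statement holds by symmetry.

Rescale $[u,w]$ to $[0,1]$. If (C.1) fails, then $H(v)=1-\kappa$ for some $v$, and $v,1-v\ge1/(2L)$. Choose $a_1\in(0,v)$ and $a_2\in(v,1)$ with $H(a_i)=v$. Then
$$a_1,\,1-a_2\ge\frac1{4L^2},\qquad H^2(a_i)=1-\kappa,\qquad H^2(v)\le(L+1)\kappa\le\frac1{8L^2}.$$
So every curve crossing the real box $[a_1,a_2]\times\frac12\overline B$ has two subcurves, one on each side of $x=v$, whose images under $\Phi^{2k}$ cross the box. The points that never leave the box form a compact set avoiding $x=v$. Their itineraries fill the two-shift, which gives (b).

**Step 2: a convergence criterion.** Suppose the tail of $(x_{km+i})_m$ lies in an interval on which either $|H'|\le0.9$ or $H'\ge1/4$. We show that (a) follows. The increments $(u_m,v_m)$ of this orbit of $\Phi^k$ satisfy
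$$|u_{m+1}-s_mu_m|,\ |v_{m+1}|\le\epsilon(|u_m|+|v_m|),$$
where $s_m$ is a value of $H'$ on the interval.

In the first case the increments decay geometrically. In the second case, once $|v_m|\le|u_m|$ holds, it persists and $u_m$ keeps its sign, so the increments are summable. If it never holds, then $|v_{m+1}|\le2\epsilon|v_m|$, and they are again summable.

In particular, $(G^4)'<1/4$ somewhere on $I$. Apply Lemma B.1 to $G^4-\mathrm{id}$, and use $|G^4t-t|\le(L+1)|G^2t-t|$. Every subinterval of length $\kappa\eta/L^2$ then contains a point $t$ with
$$|G^2t-t|,\ |G^4t-t|\ge\sigma:=1/C(R).$$
We call such a point *moving*.

**Step 3: limit points are not almost periodic with period two.** Let $K$ be the limit set of $(x_m)$. We claim that
$$|G^2o-o|\ge\eta\qquad\text{for all }o\in K. \tag{C.2}$$
Suppose this fails at a limit point $o$ of $(x_{4m+i})_m$. For $H=G^4$ we have $|Ho-o|\le\kappa\delta/20$ and $H'(o)\ge-L^2\eta$. Put $W=[o-\delta,o+\delta]\cap I$. If $H'(o)\le0.8$, then $W$ is trapping and $|H'|\le0.9$ on $W$. Step 2 gives a contradiction.

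Otherwise $H'\ge0.7$ on $W$. Let $a$ be the first point of $I$ beyond $o+\delta$ with $H(a)-o\le\kappa(a-o)$, or put $a=1$ if there is none. Then $H\ge o+\kappa\delta$ on $[o+\delta,a]$. If such a point exists, (C.1) also gives $H<a-\kappa\delta$ on $[o,a]$. Define $a'$ symmetrically on the left. The interval $[a',a]$ is trapping, so it contains the tail of $(x_{4m+i})_m$.

If $o+\delta\le1$, choose a moving point $t\in[o+\kappa\delta/4,\,o+\kappa\delta/2]$.

- If $Ht<t$, then $[a',t]$ is trapping and contains $o$, so it contains the tail.
- If $Ht>t$, then $[t,a]$ is trapping and misses $o$, so the sequence never enters it.

In both cases the tail lies to the left of $o+\delta$. By symmetry it lies in $W$, and Step 2 again gives a contradiction. This proves (C.2).

**Step 4: the orbit alternates around a fixed point.** An $\omega$-limit set has no proper nonempty relatively open subset whose closure is mapped into that subset [15]. Projecting gives the following principle.

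> **(P)** If $T\subset K$ is nonempty and relatively open, and contains every point of $K$ within $\epsilon$ of $G(\overline T)$, then $T=K$.

Also, $G(K)$ lies within $\epsilon$ of $K$. By (C.2), $|Gx-x|\ge\eta/(L+1)$ on $K$. So $K$ splits into nonempty compact sets $K^+$ and $K^-$, on which $Gx>x$ and $Gx<x$ respectively. The set $K$ is at distance at least $\eta/(L+1)^2$ from every fixed point of $G$.

First we show that $K^+$ lies to the left of $K^-$. Otherwise there are consecutive points $v<u$ of $K$ with $v\in K^-$ and $u\in K^+$. By (P), there is a least $w\in K\cap[u,1]$ with $Gw\le v+\epsilon$. By (C.1), $G<w-\kappa(w-v)$ on $[v,w]$. Then $T=K\cap(v,\,w-\kappa(w-v)/2)$ contains $u$ and contradicts (P).

Thus a fixed point $o$ separates $K^+$ from $K^-$. Suppose some $x\in K^+$ has $Gx<o$, and take the largest one. It is not $\max K^+$, so the next point $x'$ of $K$ satisfies $x'<o<Gx'$. Choose $a\in(x,x')$ with $Ga=o$, and put $w=\max_{[a,o]}G$.

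The mirror of (C.1), applied to $G^2$ on $[a,o]$, gives $G>a+\kappa(o-a)$ on $[o,w]$. Consider $T=K\cap(a,w+2\epsilon)$. Points of $\overline T$ to the left of $o$ map into $(o,w]$. Points to the right of $o$ move left by at least $\eta/(L+1)$, and stay above $a+\kappa(o-a)-2L\epsilon$. Since $x\notin T$, this contradicts (P).

Hence $G(K^+)>o$, and symmetrically $G(K^-)<o$. After a reflection, the limit set of $(x_{2m})$ is $K^+$.

**Step 5: the interval.** Let $H=G^2$ and $u=\max K^+$. By (C.2), $Hu\le u-\eta$. Let $o'\le o$ be the first fixed point of $H$ to the right of $u$, and put $s=o'-u\ge\eta/(L+1)$.

Let $a$ be the largest point below $u$ with $Ha\ge o'-\kappa s$, or put $a=-1$ if there is none. Then $H\le o'-\kappa s$ on $[a,u]$. If such a point exists, the mirror of (C.1) gives $H>a+\kappa s$ on $[a,o']$.

Choose a moving point $t\in[o'-\kappa s/2,\,o'-\kappa s/4]$. For $x\in[u,t]$,
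$$Hx\le\min\{x,\ t-\sigma+L(t-x)\}\le t-\sigma/(L+1).$$
So $J=[a,t]$ is trapping, with the required margin, and contains the tail of $(x_{2m})$.

The interval $GJ$ contains $Gu>o$. It does not contain $o$, since otherwise $o\in HJ\subset J$. Hence $\operatorname{dist}(J,GJ)\ge\kappa s/4$. Finally, $HJ$ contains $Hu$ and a point within $\epsilon$ of $u$, so $|HJ|\ge\eta/2$. ∎

## D A Priori Bounds

In this appendix and in Proposition E.2, assume that $\gamma$ is not asymptotically periodic. Fix a reduction with $E\ge C(Q)$, for a sufficiently large $C(Q)$.

Step 2 above shows that $\|g'\|_I\ge0.9$. By Lemma B.1, on $I_{1/(2Q)}$ we have
$$\frac{g''}{g'}(z)=\sum_c\frac1{z-c}+\beta(z),\qquad |\beta|\le\Lambda, \tag{D.1}$$
where $c$ runs over the critical points and $8Q\le\Lambda\le C(Q)$.

### D.1 Real Bounds

**Lemma D.1.** *Let $J_j$, $j\in\mathbb Z/q$, be disjoint nondegenerate compact subintervals of $I$ with $gJ_j\subset J_{j+1}$. Put $\Theta=\Lambda\sum_j|J_j|$. After both intervals are rescaled to $I$, each map $g^k:J_i\to J_{i+k}$ with $k\le q$ has first and second derivatives at most $C(D+\Theta)$.*

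*Proof.* Write $C=C(D+\Theta)$. Extend $\beta$ from the real part of $I_{1/(2Q)}$ to a continuous compactly supported function on $\mathbb R$ bounded by $\Lambda$. By (D.1), this extends $g$ to a proper $C^2$ map of $\mathbb R$.

*One step.* Let $Z$ be a subinterval of some $J_j$. At points within distance $|Z|$ of $Z$, either real or in $I_{1/(2Q)}$,
$$|g'|+|Z||g''|\le C|gZ|/|Z|. \tag{D.2}$$
Indeed, $g'$ is a polynomial $P$ of degree at most $D$, times a factor whose logarithmic derivative is at most $\Theta/|Z|$. The Bernstein–Walsh and Markov inequalities bound $|P|+|Z||P'|$ by $C\|P\|_Z$ at these points. They also give $|P|\ge\frac12\|P\|_Z$ on a subinterval of length $|Z|/C$, which bounds $|gZ|$ from below.

*The chain.* Choose $s\in[i+q,i+2q)$ such that $J_s$ is shortest. Let $T_s$ be the open interval concentric with $J_s$ and three times as long. For $i\le j<s$, let $T_j$ be the component of $g^{-1}T_{j+1}$ containing $J_j$.

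The interval $T_s$ meets at most three intervals of the cycle. Since $g$ permutes their indices, the same holds for each $T_j$. A real point therefore lies in at most twelve of the $T_j$, $i\le j<s$. Call $j$ *critical* if $T_j$ contains some $\operatorname{Re}c$. There are at most $12D$ critical indices.

Put $Z_j=g^{j-i}J_i$ and $\tau_j=\min\{1,\operatorname{dist}(Z_j,\partial T_j)/|Z_j|\}$. Then $\tau_s=1$, and (D.2) gives $\tau_j\ge\tau_{j+1}/C$.

*Noncritical steps.* Let $j$ be noncritical, so that $g:T_j\to T_{j+1}$ is a diffeomorphism. For $x,t\in T_j$, the number $w=(t-x)/(x-c)$ satisfies $\operatorname{Re}(1+w)\ge0$. Hence $\log|1+w|\le\operatorname{Re}w+|\operatorname{Im}w|$, and (D.1) gives
$$\log\frac{|g'(t)|}{|g'(x)|}\le\frac{g''}{g'}(x)(t-x)+e(x)|t-x|,\qquad e(x)=2\Lambda+\sum_c\Big|\operatorname{Im}\frac1{x-c}\Big|.$$
Exponentiate, integrate from $x$ to an endpoint $a$ of $T_j$, and use $y/(e^y-1)\ge1-y/2$. With $\pm$ the sign of $a-x$, we get
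$$\frac{|g'(x)|}{|ga-gx|}\ge\frac1{|a-x|}\mp\frac{g''}{2g'}(x)-\frac{e(x)}2 .$$

Now let $j,\dots,l-1$ be noncritical and put $\psi=g^{l-j}$. Multiply the inequality at step $j+k$ by $|(g^k)'(x)|$ and sum. The endpoint terms telescope, leaving
$$\frac1{|a-x|}\mp\frac{\psi''}{2\psi'}(x)\le\frac{|\psi'(x)|}{|\psi a-\psi x|}+\frac{S(x)}2,\qquad S(x)=\sum_{k<l-j}e(g^kx)\,|(g^k)'(x)|. \tag{D.3}$$
Each interval of the cycle occurs at most twice, so $\int_{Z_j}S\le S_0:=4\Theta+2\pi D$. Adding (D.3) for the two endpoints and integrating over $Z_j$ gives
$$\log(1+1/\tau_j)\le2\log(1+1/\tau_l)+S_0 .$$
There are at most $12D+1$ noncritical runs, so all $\tau_j\ge1/C$.

Inequality (D.3) now gives $\int_{Z_j}|\psi''/\psi'|\le C$. Thus every noncritical run has distortion at most $C$. The function $e$ also varies by a factor at most $C$ on each noncritical $Z_j$. Hence $S\le C/|Z_j|$ on $Z_j$, and (D.3) gives $|\psi''/\psi'|\le C/|Z_j|$.

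The rescaled map $g^k:J_i\to Z_{i+k}\subset J_{i+k}$ is therefore a composition of at most $24D+1$ maps with $C^2$ norm at most $C$. ∎

### D.2 The Cascade

Call a level $n$ *admissible* if $n\le\sqrt E$ and $p2^nh<1/12$. We write $C_*$ for a constant that is at most $C(Q)$ at every level, and at most $C(D)$ at all *deep* levels $n\ge n_*$. Here $n_*\le C(Q)$, and we may assume $2^{n_*}\ge40D$.

**Proposition D.2.** *For admissible $n$ there are nested intervals $J_0^n$, starting from $J_0^0=I$, with the following properties. Put $q=2^n$ and $J_j=g^jJ_0^n$ for $0\le j<q$, with indices read modulo $q$. Let $V_j(r)$ be the complex $r|J_j|$-neighborhood of $J_j$.*

1. *The $J_j$ are disjoint. The interval $g^qJ_0$ lies in $J_0$, at distance at least $|J_0|/C_*$ from its endpoints. Also $x_{qm}\in J_0$ for large $m$.*
2. *Each interval of level $n-1$ contains two of level $n$. Their lengths, and the distance between them, are at least $1/C_*$ times its length.*
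3. *There are $r_0=1/C_*\le1/2$ and at most $D$ exceptional indices such that $V_j(r_0)\subset I_{1/(2Q)}$ and*
$$\sum_{j\text{ not exceptional}}|J_j|\,\Big\|\frac{g''}{g'}\Big\|_{V_j(r_0)}\le\frac1{r_0}, \tag{D.4}$$
$$\prod_{j=i}^{i+k-1}\|g'\|_{V_j(r_0)}\le C_*\frac{|J_{i+k}|}{|J_i|}\qquad(k\le3q). \tag{D.5}$$
4. *There is $r=1/C_*$ such that, for $(x,y)\in V_i(2r)\times B$ and $k\le3q$, both $g^kx$ and the first coordinate of $F^k(x,y)$ lie in $V_{i+k}(r_0)$. They differ by at most $\sqrt\varepsilon\,|J_{i+k}|$.*

*Proof.* Suppose the intervals have been constructed up to level $n$. Let $A_l$ be the bound of Lemma D.1 at level $l$. Our inductive hypothesis is that the passage from level $l$ to $l+1$ satisfies (2) with constant $\lambda_l=1/C(A_l)$.

Lemma D.1 gives $A_l\le C(Q)$ independently of the induction. The total length of the intervals decreases by a factor $1-\lambda_l$ at each passage. After $C(Q)$ levels we therefore have $\Theta\le1$, and from then on $A_l$ and $1/\lambda_l$ are at most $C(D)$.

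*Proof of (3).* For each critical point $c$, declare exceptional an interval $J^*$ nearest to $\operatorname{Re}c$. Every other interval $J$ has $\operatorname{dist}(c,J)\ge\frac12\operatorname{dist}(J^*,J)$. Group these intervals by the level $l$ of their last common ancestor with $J^*$. This gives
$$\sum_{J\ne J^*}\frac{|J|}{\operatorname{dist}(c,J)}\le\sum_{l<n}\frac2{\lambda_l}\prod_{l\le l'<n}(1-\lambda_{l'})\le C_* .$$
The bound is $C(D)$ at deep levels because the terms from early levels decay geometrically. Together with (D.1), this proves (D.4) for small enough $r_0=1/C_*$. The inclusion of $V_j(r_0)$ at deep levels follows from $|J_j|\le1/\Lambda$.

Along a nonexceptional run of length at most $q$, (D.4) compares the product in (D.5) with a derivative along a real orbit. Lemma D.1 bounds that derivative. At exceptional indices use (D.2). There are $O(D)$ runs and exceptional indices, so (D.5) follows.

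*Proof of (4).* By (2) and $n\le\sqrt E$, all lengths $|J_j|$, and also $1/q$, are at least $\varepsilon^{1/100}$. While the two orbits stay in the convex sets $V_j(r_0)$, (D.5) bounds the distance from $g^kx$ to $J_{i+k}$ by $2rC_*|J_{i+k}|$. It bounds the accumulated error from (R2) by
$$3qC_*\varepsilon\,|J_{i+k}|/\min_j|J_j|\le\sqrt\varepsilon\,|J_{i+k}|.$$
For small $r=1/C_*$, induction on $k$ shows that the orbits do stay in these sets.

*The next level.* Rescale $J_0$ to $I$. By (4) and (D.5), Lemma C.1 applies to the rescaled maps $G=g^q$ and $\Phi=F^q$, with $A=A_n$ and $R=C_*$. Alternative (a) is excluded by assumption. Alternative (b) and (R5) would give $pqh\ge(\log2)/8>1/12$. So (c) supplies an interval $J=J_0^{n+1}$.

The two children $g^jJ$ and $g^{j+q}J$ of $J_j$ are mapped by $g^{q-j}$ onto $GJ$ and $G^2J\subset J$. Lemma D.1 and (c) give (2) with $\lambda_n=1/C(A_n)$, and hence disjointness.

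Finally, let $\sigma_n$ be the distance from $G(I)$ to $\partial I$. Then $\sigma_0\ge1/Q$, and (c) gives
$$\sigma_{n+1}\ge(1+\lambda_n)\min\{\sigma_n,1/C_*\}.$$
After increasing $n_*$, this gives the margin in (1). ∎

We record one consequence of (D.4). For nonexceptional $j$, we have $|\arg(\pm g')|\le1$ on the convex set $V_j(r_0)$. Hence $g$ is injective there. If also $0\le j<q-1$, then $gJ_j=J_{j+1}$, and
$$|gx-gx'|\ge\frac{|J_{j+1}|}{C_*|J_j|}|x-x'|\ge\varepsilon^{1/10}|x-x'|\qquad\text{on }V_j(r_0). \tag{D.6}$$

### D.3 Collapse onto a Curve

**Lemma D.3.** *At each deep admissible level there are an index $t\in[0,q)$ and a real holomorphic function $\xi$ on $W=V_t(r)\times B$ such that $|\xi(x,y)-x|\le\varepsilon^{1/3}|J_t|$ and*
$$|F^k(w)-F^k(\xi(w),0)|\le e^{-qE/(4D)}\qquad(w\in W,\ q\le k\le2q). \tag{D.7}$$

*Proof.* Choose a nonexceptional run $t,\dots,t+s-1$ in $[0,q-1)$ with $s\ge q/(3D)$. After rescaling $J_t$ and $J_{t+s}$, the derivative of $g^s$ on $V_t(2r)$ has modulus between $1/C(D)$ and $C(D)$.

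By Proposition D.2(4) and Rouché's theorem, there is a unique $\xi$ within $\varepsilon^{1/3}|J_t|$ of $x$ for which $F^s(\xi,0)$ and $F^s(x,y)$ have the same first coordinate. This root is simple, so it is holomorphic in $(x,y)$. It is real by uniqueness.

Write $(u_k,v_k)=F^k(x,y)-F^k(\xi,0)$. For $1\le k<s$, Cauchy's estimate and (D.6) give
$$|v_{k+1}|\le2Q\varepsilon(|u_k|+|v_k|),\qquad |u_{k+1}|\ge\varepsilon^{1/10}|u_k|-2Q\varepsilon(|u_k|+|v_k|).$$
If $|u_k|>|v_k|$ for some $k$, this inequality persists until time $s$, contradicting $u_s=0$. So $|u_k|\le|v_k|$ throughout. Since $|v_1|\le2\varepsilon$, we obtain $|v_s|\le(4Q\varepsilon)^s$.

Each later step expands distances by at most $3Q^2$. As $E\ge C(Q)$, we have $(4Q\varepsilon)^s(3Q^2)^{2q}\le e^{-qE/(4D)}$. ∎

### D.4 Restarting the Cascade

**Proposition D.4.** *Suppose $D$ exceeds a suitable absolute constant and $n=\lfloor\sqrt E\rfloor$ is admissible. With $q=2^n$, there is a reduction with parameters*
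$$p'=pq,\qquad D'=e^{D^2},\qquad Q'\le C(D),\qquad E'=\frac{qE}{10D}.$$

*Proof.* The level $n$ is deep. Take $t,W,\xi$ from Lemma D.3. Enlarge $J_t$ on both sides by a small fraction $1/C(D)$ of its length, obtaining $\tilde J$. By the margin in Proposition D.2(1) and by (D.5), $g^{q-t}\tilde J\subset J_0$. Hence $g^q\tilde J\subset J_t$. Let $\iota$ be a real affine map with $\iota(I)=\tilde J$, and set
$$\Psi=F^q,\qquad \Gamma(x)=F^q(\iota x,0),\qquad \pi=\iota^{-1}\xi,\qquad \zeta=e^{-qE/(8D)}.$$

If the enlargement and $r'=1/C(D)$ are small enough, then $\Gamma(I_{r'})\subset V_t(r/4)\times\frac14B$. By Cauchy's estimate, $\pi$ has Lipschitz constant at most $e^E-1$ on $V_t(r/2)\times\frac12B$. Lemma B.3 now gives maps $F^+$ and $g^+=\pi\Gamma$ with error at most $e^E\zeta\le e^{-E'}$.

Take $\alpha^+=\alpha\mathsf a$, and take a tail of $\mathsf b(z_{qm+t})$ as the new orbit. Then (R2)–(R5) hold whenever $1/Q'\le r'$.

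It remains to prove (R1). On $I_{r'}$, the map $g^+$ is within $C(D)\varepsilon^{1/3}$ of $G=\iota^{-1}g^q\iota$. This gives its bound and its margin, so we only need to count critical points.

At nonexceptional indices, $g$ is injective on $V_j(r_0)$. At an exceptional index, let $\Delta\supset V_j(r_0)$ be the disc of radius $|J_j|$ about the midpoint of $J_j$. Since $\Lambda|J_j|\le1$, (D.1) gives $\|g'\|_{4\Delta}\le e^84^D\|g'\|_\Delta$. By Cauchy's estimate,
$$\|g-w\|_{4\Delta}\le8e^84^D\|g-w\|_{2\Delta}\qquad\text{for }w\in g(\Delta).$$
Jensen's formula shows that $g$ is at most $KD$-to-one on $\Delta$, with $K$ absolute.

Each $g^k$ with $k\le q$ is therefore at most $(KD)^D$-to-one on $V_t(2r)$. By the chain rule, $G$ has at most $D^2(KD)^D\le e^{D^2}$ critical points in $I_{r'}$.

Step 2 of Lemma C.1 gives $\|G'\|_I\ge0.9$. By Lemma B.1, there is $Q'$ with $1/Q'\in[r'/4,r'/2)$ such that $|G'|\ge1/C(D)$ on $\partial I_{1/Q'}$. Rouché's theorem transfers the count to $g^+$. Choosing $r'$ small also ensures $Q'\ge D'$ and the margin $1/Q'$. ∎

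## E From Thin Tubes to Instability

Let $\mathbb D$ be the unit disc.

**Lemma E.1 (One tube).** *There is $C_0\ge3$, depending only on $X$ and $\rho$, with the following property. Let $\Gamma:\mathbb D\to X_{\rho/2}$ be holomorphic and let $\ell\ge\mu\ge C_0$. There are at most $C_0\ell^d/\mu^{d-1}$ linear conditions on a polynomial $\phi$ which imply*
$$\|\phi\|_{T^-}\le e^{-\ell}\|\phi\|_{T^+}.$$
*Here the outer tube $T^+$ is the $e^{-\mu}$-neighborhood of $\Gamma(\mathbb D)$. The inner tube $T^-$ is the $e^{-C_0\mu}$-neighborhood of $\Gamma(\frac12\mathbb D)$.*

*Proof.* Suppose first that $|\Gamma'|\le e^{-3\mu}$ on $\frac12\mathbb D$. Then $T^-$ lies within $e^{-2\mu}$ of $\Gamma(0)$. Require $\phi$ to vanish there to order $\lceil\ell/\mu\rceil$, and apply the Schwarz lemma.

Otherwise some coordinate, say the first, has $|\Gamma_1'|\ge e^{-4\mu}$ at a point of $\frac12\mathbb D$. Cartan's minimum modulus estimate [18, Chapter I] gives a circle $|x|=s\in[0.6,0.7]$ on which $|\Gamma_1'|\ge e^{-C_1\mu}$, for a fixed $C_1$.

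Consider $\phi(\Gamma(x)+(0,y))$ for $x\in\mathbb D$ and $y\in\mathbb C^{d-1}$ with $|y|<e^{-\mu}$. Require its Taylor coefficients to vanish whenever the degree in $x$ is below $10\ell$ and the degree in $y$ is below $2\ell/\mu$. These are $O(\ell^d/\mu^{d-1})$ conditions. On $|x|\le0.8$, $|y|\le e^{-2\mu}$, Cauchy's inequalities then bound the function by
$$10\,(0.8^{10\ell}+e^{-2\ell})\|\phi\|_{T^+}\le e^{-\ell}\|\phi\|_{T^+}.$$

Let $|x|=s$ and $|v|\le e^{-C_0\mu}$, with $C_0\ge2C_1+3$. By Rouché's theorem, $\Gamma_1(x')=\Gamma_1(x)+v_1$ has a solution with $|x'-x|\le2e^{C_1\mu}|v|$. Thus $\Gamma(x)+v=\Gamma(x')+(0,y)$, with $(x',y)$ in the region just estimated. The maximum principle for $x\mapsto\phi(\Gamma(x)+v)$ extends the bound to $|x|\le s$. ∎

**Proposition E.2 (Many scales).** *If $p\le DE$ and a level $n\ge1$ is admissible, then $\theta(\gamma)^2\le C(Q)/n$.*

*Proof.* Since $\theta\le1$, we may assume $n\ge2n_*$.

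*The tubes.* At a deep level $l\le n$, put $q=2^l$ and take $t$ from Lemma D.3. Use the same $r$ at all deep levels, and define
$$U_l=\bigcup_{pq\le j<2pq}f^j\alpha\big(V_t(r)\times B\big),\qquad U_l'=\bigcup_{pq\le j<2pq}f^j\alpha\big(V_t(r/4)\times B\big).$$
Both sets lie in $X_{\rho/2}$, and $U'_l$ contains all but finitely many points of $\gamma$.

Cover $V_t(r/2)$ by $C(D)$ discs $\frac12\Delta$ with $\Delta\subset V_t(r)$. The maps $x\mapsto f^j\alpha(x,0)$ on these discs $\Delta$, for $pq\le j<2pq$, give at most $C(D)pq$ holomorphic discs in $U_l$. Form their tubes with $\mu_l=qE/(5C_0D)$. The outer tubes lie in $X_\rho$.

For $i\le p$, (R3) and Cauchy's estimate show that $f^i\alpha$ is $C(Q)$-Lipschitz on $I_{1/(2Q)}\times\frac12B$. By (D.7), every point of $U_l'$ is therefore within $\frac12e^{-C_0\mu_l}$ of the image of one of the discs $\frac12\Delta$. The number of conditions in Lemma E.1 for the whole level is at most
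$$C(D)\,pq\,\ell^d/\mu_l\le C(D)\,\ell^d .$$

*Nesting.* Let $l'\ge l+C(D)$, with corresponding $q'$ and $t'$. We claim that $U_{l'}\subset U_l'$. Given a point $f^j\alpha(w)$ of $U_{l'}$, choose $k\ge0$ with
$$t'+k\equiv t\pmod q,\qquad pq\le j-pk<2pq .$$
The interval of level $l'$ and index $t'+k$ lies in the interval $J_t$ of level $l$. Its length is at most $r|J_t|/4$, by Proposition D.2(2). So $F^kw\in V_t(r/4)\times B$ by Proposition D.2(4), which proves the claim.

We also have $e^{-\mu_{l'}}<\frac12e^{-C_0\mu_l}$. Hence the outer tubes of level $l'$ lie in the union of the inner tubes of level $l$.

*Counting.* Select $k\ge n/C(D)$ deep levels separated in this way. Impose the conditions of Lemma E.1 at all of them. Also require $\phi$ to vanish at the finitely many points of $\gamma$ outside the last inner tubes. For large $\ell$, there are at most $C(D)k\ell^d$ conditions in total.

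Some nonzero polynomial $\phi$ of degree $\nu\le C(D)k^{1/d}\ell$ satisfies them. Normalize it by $\|\phi\|_{X_\rho}=1$. Nesting and (3.2) give
$$\|\phi\|_\gamma\le e^{-k\ell},\qquad \|\phi\|_X\ge e^{-C_X\nu}.$$
Letting $\ell\to\infty$ in (3.1) yields $\theta(\gamma)\le C(D)k^{1/d-1}\le C(D)k^{-1/2}$. ∎

**Proof of Theorem 4.1.** The compact sets $\mathcal F_b$ decrease to $\mathcal F_0$. It therefore suffices to prove the inequality in a neighborhood of each $f_0\in\mathcal F_0$. Asymptotically periodic trajectories have $\theta=0$, so we may assume that $\gamma$ is not one and that $f_0^2$ is nonconstant.

Start from a reduction $(1,D_0,D_0,E_0)$ given by Lemma B.4, with $D_0$ large. Apply Proposition D.4 for as long as the levels are admissible. With $n_i=\lfloor\sqrt{E_i}\rfloor$, the parameters satisfy
$$p_{i+1}=2^{n_i}p_i,\qquad D_{i+1}=\chi(D_i),\qquad Q_{i+1}\le C(D_i),\qquad E_{i+1}=\frac{2^{n_i}E_i}{10D_i}.$$
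The inequality $p_i\le D_iE_i$ is preserved, because $10D_i^2\le D_{i+1}$.

We must also check the standing assumption $E_i\ge C(Q_i)$. Only finitely many constants $C(\cdot)$ occur in the proofs above. So there is a fixed $k$ such that all constants used for the $i$th reduction are at most $Y_i=\chi^{\circ k}(D_i)$. Note that $Y_{i+1}=\chi(Y_i)$.

Choose $E_0$ so that $n_0\ge Y_1^4$. This choice fixes the neighborhood of $f_0$. If $n_i\ge Y_{i+1}^4$, then $E_{i+1}\ge2^{n_i}$, and so
$$n_{i+1}\ge2^{n_i/2}-1\ge e^{4Y_{i+1}^2}=Y_{i+2}^4 .$$
Thus $n_i\ge Y_{i+1}^4$ for every $i$, and the standing assumption always holds. Also $n_{i+1}\ge2n_i$.

Now let $\bar n>n_0$ be an integer with $2^{\bar n}h<1/12$. Choose $i\ge1$ with
$$n_0+\dots+n_{i-1}<\bar n\le n_0+\dots+n_i .$$
The reductions up to the $i$th exist. Level $n_{i-1}$ is admissible for reduction $i-1$, and level $\bar n-\sum_{j<i}n_j$ is admissible for reduction $i$. One of these two levels is at least $\bar n/3$. Since $Y_i\le n_{i-1}^{1/4}\le\bar n^{1/4}$, Proposition E.2 gives
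$$\theta(\gamma)^2\le3Y_i/\bar n\le3\bar n^{-3/4}.$$

Every integer $\bar n$ with $2^{\bar n}h<1/12$ therefore satisfies $\bar n\le\max\{n_0,\,5\theta(\gamma)^{-3}\}$. As $\theta(\gamma)\le1$, this gives $h\ge\exp(-C/\theta(\gamma)^3)$. The statement about pluripolar closures follows from Lemma 3.1. ∎
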